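# Gradient Descent Can Converge to Arbitrarily Sharper Minima than Gradient Flow in Shallow Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a depth-2 linear network with one input and one output, gradient descent (GD) selects a flatter minimum than gradient flow (GF). We show that with vector inputs and outputs this comparison can be reversed by the largest possible margin. For every stepsize $\eta<1/2$ we construct a regression problem whose input covariance and target are arbitrarily close to the identity. From open sets of arbitrarily small initializations, GF converges to a minimum of sharpness about $2$, the least possible. From the same points, GD converges to a minimum of sharpness as close as desired to $2/\eta$, the greatest possible, and its loss never increases. Any fixed excess of sharpness already occurs in dimension $O(1/\eta)$, and this order is optimal. For exactly white inputs we prove that the effect cannot occur.

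## 1. Introduction

Finite stepsizes are commonly credited with a bias towards flat minima. Beneventano and Woodworth (2025) make this precise for the loss $\frac12(\mathbf a^\top\mathbf b-\Phi)^2$. GF conserves the imbalance between the two layers, whereas each GD step of moderate size contracts it, so GD ends at a flatter minimum. They name vector-valued inputs as a direction in which the result might be extended.

We examine the network with $n$ inputs, $n$ hidden units and $n$ outputs. For an input covariance $\Sigma\succ0$ and an invertible least-squares solution $\Phi$, the squared loss is, up to a constant,

$$
L(A,B)=\tfrac12\big\|(BA-\Phi)\Sigma^{1/2}\big\|_F^2,\qquad A,B\in\mathbb R^{n\times n}. \tag{1}
$$

Even if the exact comparison fails here, one might expect an approximate one. For example, GD might be at most a constant factor sharper than GF when the data are well conditioned and the initialization and stepsize are small. We show that no such statement holds uniformly in the dimension.

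### Main Contributions

**1. Location of Convergence.** There are problems with $\Sigma\approx I$ and $\Phi\approx I$ on which GF reaches sharpness about $2$, while GD from the same small initialization reaches approximately any prescribed sharpness in $(2,2/\eta)$ (Theorem 1).

**2. Dimension and Whitening.** The construction uses $O(1/\eta)$ dimensions, and $\Omega(1/\eta)$ are necessary (Proposition 1). If $\Sigma=I$ exactly, then in every dimension small initializations lead GD only to nearly flattest global minima (Theorem 2).

**Key Implications.**

(i) **Discretization alone can create sharpness.** In our example the sharpness rises almost to $2/\eta$ without noise or instability, although it stays bounded by an absolute constant along the flow.

(ii) **Linear stability gives the best dimension-free bound.** The ceiling $2/\eta$ cannot be lowered by assuming small initialization, monotone loss and condition numbers close to $1$.

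(iii) **Keeping the layers balanced requires $\eta=O(1/n)$ in the worst case.** Known guarantees impose this restriction, and Theorem 1 shows that it cannot be removed.

**Technical Overview.** An Euler step adds to the imbalance of a hidden unit the squared displacement of its outgoing vector, minus that of its incoming vector. We keep one unit in place and send $O(1/\eta)$ other units past it, one at a time. Each passage swings the unit's outgoing vector out and back while its incoming vector barely moves. All these discretization errors have the same sign, and they accumulate in one direction.

## 2. Related Work

Flattening by finite steps is proved for scalar factorization by Wang et al. (2022) and Beneventano and Woodworth (2025); see also Hofmann (2026). Kreisler et al. (2023) prove it for deep scalar networks and observe it in larger models.

For GF from small initialization, Marion and Chizat (2024) bound the final sharpness of networks with one output. Fang et al. (2026) show that with two layers and any number of outputs it is within a factor $\sqrt{\operatorname{cond}(\Sigma)}+o(1)$ of the minimum. For GD, their Theorem 2(ii) states that the initializations converging to a global minimum of sharpness above $2/\eta$ form a null set. Our example shows that GD can use the entire gap between these two bounds.

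The closest negative result is due to Liang and Montúfar (2025). In scalar factorization, they show that every sharpness between the minimum and $2/\eta$ is approached from initializations near the boundary of the convergence region. This is a chaotic effect that needs a near-critical stepsize. Our initializations are arbitrarily close to the origin, and every step is a descent step. Xu et al. (2026) study a preference for sharp minima that comes from the noise in SGD.

Du et al. (2018), Arora et al. (2019) and Nguegnang et al. (2024) bound the drift of the imbalance under GD. The last paper allows general $\Sigma$ and keeps the imbalance below a given constant using a stepsize of order at most $1/L(\theta_0)$, which is $1/n$ in our setting. Ye and Du (2021) treat white data with random initialization. Yi and You (2026) show that at equal widths no conservation law survives all finite steps. Their steps are freely chosen controls, whereas ours are those of full-batch GD on one fixed loss.

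We use several classical ideas: the landscape analysis of Baldi and Hornik (1989), the Łojasiewicz length estimate (Absil et al., 2005), the inclination lemma (Palis, 1969), slow manifolds (Fenichel, 1979), and holonomy around a loop (Montgomery, 1993). The versions needed here are proved in the appendix.

## 3. Preliminaries

Write $\theta=(A,B)$. We use $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Hidden unit $h$ has *incoming vector* $A^\top e_h$ and *outgoing vector* $Be_h$.

**Residuals.** With $R=(BA-\Phi)\Sigma$, one step of GD is

$$
T(A,B)=(A-\eta B^\top R,\;B-\eta RA^\top). \tag{2}
$$

**Sharpness.** The sharpness $\lambda(\theta)$ is the top eigenvalue of the Hessian, whose quadratic form is

$$
\big\|(\Delta B\,A+B\,\Delta A)\Sigma^{1/2}\big\|_F^2+2\langle R,\Delta B\,\Delta A\rangle. \tag{3}
$$

The map $(\Delta A,\Delta B)\mapsto\Delta B\,A+B\,\Delta A$ has squared norm $\|A\|^2+\|B\|^2$. Hence every global minimum satisfies

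$$
2\sigma_{\min}(\Sigma)\|\Phi\|\le\lambda\le\|\Sigma\|\big(\|A\|^2+\|B\|^2\big). \tag{4}
$$

**The imbalance.** GF conserves $Q=B^\top B-AA^\top$. A GD step $(\Delta A,\Delta B)$ satisfies $B^\top\Delta B=\Delta A\,A^\top$, so

$$
Q(T\theta)-Q(\theta)=\Delta B^\top\Delta B-\Delta A\,\Delta A^\top. \tag{5}
$$

At a global minimum, $(BB^\top)^2=\Phi\Phi^\top+BQB^\top$. This gives $\|B\|^2\le\|\Phi\|+\|Q\|$, and the same bound holds for $A$. Therefore

$$
\lambda\le2\|\Sigma\|\big(\|\Phi\|+\|Q\|\big). \tag{6}
$$

**Stable steps.** Given $\bar\lambda<2/\eta$, let $\Omega$ be the open set of $\theta$ such that $\lambda<\bar\lambda$ on the whole segment from $\theta$ to $T\theta$. On $\Omega$,

$$
L(T\theta)\le L(\theta)-\eta\big(1-\eta\bar\lambda/2\big)|\nabla L(\theta)|^2. \tag{7}
$$

## 4. Location of Convergence

**Theorem 1.** *Let $\lambda_*>2$, $\delta>0$ and $0<\eta_0<1/2$ satisfy $\bar\lambda:=\lambda_*+\delta<2/\eta_0$. There is a constant $C=C(\lambda_*,\delta,\eta_0)$ with the following property. For every $0<\eta\le\eta_0$ and every $n\ge C/\eta$ there is a problem (1) with*

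$$
\|\Sigma-I\|\le\delta,\qquad\|\Phi-I\|\le\delta,
$$

*for which every neighborhood of the origin contains a nonempty open set of initializations such that:*

*(a) GF keeps $\|A\|^2,\|B\|^2\le1+\delta$ at all times and converges to a global minimum of sharpness at most $2+\delta$.*

*(b) GD converges, eventually at a linear rate, to a global minimum of sharpness within $\delta$ of $\lambda_*$.*

*(c) All GD iterates lie in $\Omega$. In particular, the loss never increases.*

Section 6 outlines the construction, and Appendices A–E give the proof.

The range $\eta<1/2$ is the one in which Beneventano and Woodworth's flattening theorem applies, for a unit target and vanishing initialization. For any such $\eta$ we may take $\eta_0=\eta$ and $\lambda_*$ arbitrarily close to $2/\eta$. Both limits are then extremal. By (4), no global minimum is appreciably flatter than the one GF finds. By Fang et al. (2026), no open set of initializations leads GD to global minima sharper than $2/\eta$.

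> **Takeaway 1:** *From the same small initialization, GF can find an almost flattest minimum while GD finds an almost sharpest stable one. The ratio of their sharpnesses approaches $1/\eta$.*

## 5. Dimension and Whitening

The dimension in Theorem 1 has the optimal dependence on $\eta$. This follows from the standard drift argument of Du et al. (2018) and Nguegnang et al. (2024).

**Proposition 1.** *If GD stays in $\Omega$ and converges to a global minimum $\theta_\infty$, then*

$$
\lambda(\theta_\infty)\le2\|\Sigma\|\Big(\|\Phi\|+\|Q(\theta_0)\|+\frac{\eta L(\theta_0)}{1-\eta\bar\lambda/2}\Big).
$$

*Proof.* By (5) and (7),

$$
\|Q(\theta_\infty)-Q(\theta_0)\|\le\sum_t|\theta_{t+1}-\theta_t|^2\le\frac{\eta L(\theta_0)}{1-\eta\bar\lambda/2}.
$$

Now apply (6). ∎

Since $L(0)\le\frac n2\|\Sigma\|\|\Phi\|^2$, a fixed excess over $2\|\Sigma\|\|\Phi\|$ from vanishing initialization requires $n$ of order at least $1/\eta$.

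The small departure of $\Sigma$ from the identity is also necessary.

**Theorem 2.** *Let $\Sigma=I$, let $\Phi$ be invertible, and let $\eta\|\Phi\|\le1/2$. For every $\delta>0$ there is a neighborhood of the origin from every point of which GD converges. Whenever the limit is a global minimum, its sharpness is at most $2\|\Phi\|+\delta$.*

The proof is in Appendix F.

> **Takeaway 2:** *For small initializations and stable steps, excess sharpness needs both non-white inputs and dimension of order $1/\eta$. An arbitrarily small anisotropy is enough.*

## 6. Proof Sketch

We choose $H=\Phi\Sigma\Phi^\top$ diagonal, and call its coordinates *modes* and its entries *levels*. A network with $k$ active units minimizes the loss by fitting the $k$ highest modes. A unit can therefore leave its mode for a vacant one that is slightly higher.

Two modes, the *anchor* and the lower *gate*, are weakly coupled through $\Phi$. There are also many uncoupled *sources* just below the gate and *sinks* just above it. Unit 1 occupies the anchor, and we repeat the following cycle.

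1. **Birth.** An unused unit grows from zero on a fresh source.
2. **Entry.** This unit moves slowly to the gate, deflecting the outgoing vector of unit 1.
3. **Exit.** It moves on to a fresh sink, and the outgoing vector of unit 1 swings back.

By (5), each cycle adds a multiple of $\eta$ to the imbalance of unit 1. A cycle could also leave the two units mixed. We tune one parameter of the sink so that this mixing vanishes exactly, and the next cycle then starts from a state of the same form.

The result is a finite chain of exact GD orbits, connecting the origin through saddles to a sharp global minimum. Each saddle minimizes the loss on an invariant subspace. This lets us show that a single GD orbit follows the whole chain.

The coupling makes two rows of $\Phi$ non-orthogonal while $H$ is diagonal. This is impossible when $\Sigma=I$.

## 7. Conclusion

The flattening effect of GD in the scalar model has no dimension-free extension to (1), even up to a constant factor. In the worst case, stable steps from a small initialization take GD all the way to the stability threshold. For a fixed excess of sharpness, the critical dimension is $\Theta(1/\eta)$.

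**Future work.** Our data depend on $\eta$, and our open sets may be very small. They have positive probability under a Gaussian initialization of any scale, but we do not show that the behavior is typical. Whether it can be typical remains open, as does the optimal dependence of $C$ on $\lambda_*$ and $\delta$.

## Appendix A. On the Objective

Let $H=\Phi\Sigma\Phi^\top$. For any number of hidden units, let $\Pi$ be the orthogonal projection onto the range of $B$, and let $E=A-B^+\Phi$. Then

$$
L=\tfrac12\|BE\Sigma^{1/2}\|_F^2+\tfrac12\operatorname{tr}\big((I-\Pi)H\big). \tag{8}
$$

A critical point is *Morse–Bott* if the kernel of its Hessian is the tangent space of a manifold of critical points through it.

**Lemma 1.**

*(i) A point where $B$ has full column rank is critical if and only if $E=0$ and $\Pi$ commutes with $H$. Such a critical point is Morse–Bott. Its number of negative Hessian eigenvalues is the number of pairs $h<h'$, where $h$ is an eigenvalue of $H$ on $\operatorname{ran}\Pi$ and $h'$ is one on $\ker\Pi$.*

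*(ii) Every critical point $p$ of (1) is Morse–Bott and has $BA=\Pi\Phi$, with $\Pi$ commuting with $H$. Consequently there are finitely many critical values, and near $p$, for some $c>0$,*

$$
|\nabla L|^2\ge c\,|L-L(p)|. \tag{9}
$$

*Proof.* (i) Use $(E,B)$ as coordinates. The first term of (8) is a positive definite quadratic form in $E$, and $B\mapsto\Pi$ is a submersion onto the Grassmannian. The second term is critical exactly when $\Pi$ commutes with $H$.

In a common eigenbasis, write nearby subspaces as graphs of matrices $(z_{ji})$ over $\operatorname{ran}\Pi$. The quadratic part of the second term is $\frac12\sum(h_i-h_j)z_{ji}^2$. Its null directions are generated by rotations that commute with $H$, and these preserve the critical set.

(ii) Let $k=\operatorname{rank}BA$, so that $\operatorname{rank}R\ge n-k$. The equations $B^\top R=0$ and $RA^\top=0$ force

$$
\operatorname{rank}A=\operatorname{rank}B=k,\qquad\ker R^\top=\operatorname{ran}B,\qquad\ker R=\operatorname{ran}A^\top.
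$$

The action $(A,B)\mapsto(gA,Bg^{-1})$ of $GL_n$ preserves $L$ and the Morse–Bott property. We may therefore assume that the weights $(A_2,B_2)$ of the last $n-k$ units vanish.

The Hessian is then the direct sum of the width-$k$ Hessian, covered by (i), and the form $2\langle R,\Delta B_2\Delta A_2\rangle$. The kernel of this form consists of the pairs with $\operatorname{ran}\Delta B_2\subset\operatorname{ran}B$ and $\operatorname{ran}\Delta A_2^\top\subset\operatorname{ran}A^\top$. These are tangent to the $GL_n$ orbit, so $p$ is Morse–Bott.

At distance $d$ from the critical manifold, Taylor expansion gives $|\nabla L|\ge c'd$ and $|L-L(p)|\le C'd^2$. This proves (9). ∎

For $\beta\ge1$, call $(A,B)$ a *$\beta$-model* if

$$
A=O_1\operatorname{diag}(a)O_2^\top,\qquad B=O_2\operatorname{diag}(b)O_1^\top,
$$

where $O_1,O_2$ are orthogonal and $a_i=b_i\in[0,1]$ for all $i$, except possibly one index with $(a_i,b_i)=(1/\beta,\beta)$.

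**Lemma 2.** *For $\Sigma=\Phi=I$, a $\beta$-model has sharpness at most $1+\beta^2$. Moreover, $\lambda$ is Lipschitz in $(A,B,\Sigma,\Phi)$ for the operator norm on bounded sets, with a constant independent of $n$.*

*Proof.* We may take $O_1=O_2=I$. Put $\rho_i=1-a_ib_i\ge0$. By Cauchy–Schwarz, (3) is at most

$$
\sum_{i,j}(a_j^2+b_i^2+\rho_i)\,\Delta B_{ij}^2+\sum_{i,j}(a_j^2+\rho_j+b_i^2)\,\Delta A_{ij}^2.
$$

Now use $a_j^2+\rho_j\le1$ and $b_i^2+\rho_i\le\beta^2$. The Lipschitz claim follows from (3), since $|\langle R,\Delta B\Delta A\rangle|\le\|R\|\,\|\Delta B\|_F\|\Delta A\|_F$. ∎

## Appendix B. Passing Near a Saddle

In this appendix the problem and $\eta$ are fixed, and constants may depend on them. On a $T$-invariant linear subspace the gradient is tangent to the subspace, so (7) and (9) hold for the restricted loss. Lemma 3 therefore also applies inside any such subspace.

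Let $p\in\Omega$ be critical, and put $\ell=L-L(p)$. Let $E^u$ be the negative eigenspace of the Hessian. The symmetric matrix $DT(p)$ has eigenvalues at least $\mu>1$ on $E^u$, and norm at most $1$ on its orthogonal complement.

We use the unstable manifold theorem for maps that need not be invertible (Hirsch et al., 1977, Theorem 5.1). For $1<\rho<\mu$, it gives a $C^1$ graph $W^u$ over a ball in $E^u$, tangent to $E^u$ at $p$. Near $p$, this graph consists exactly of the points having a backward orbit $(y_{-i})$ that stays near $p$ and satisfies $\rho^i|y_{-i}-p|\to0$. The graph depends continuously on $T$.

**Lemma 3.** *For every sufficiently small closed ball $V$ about $p$:*

*(i) If the iterates $\theta_0,\dots,\theta_{k-1}$ lie in $V$, then*

$$
\sum_{t<k}|\theta_{t+1}-\theta_t|\le C\Big(\sqrt{|\ell(\theta_0)|}+\sqrt{|\ell(\theta_k)|}\Big).
$$

*(ii) If finite orbits in $V$ have starting points tending to $p$ and endpoints tending to $y\ne p$, then $y\in W^u$ and $\ell(y)<0$.*

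*Proof.* Write $g_t=\nabla L(\theta_t)$ and $\ell_t=\ell(\theta_t)$. By (9) and smoothness, both $|\ell_t|$ and $|\ell_{t+1}|$ are $O(|g_t|^2)$. For $\psi(x)=\operatorname{sgn}(x)\sqrt{|x|}$ and $g_t\neq0$, (7) gives

$$
\psi(\ell_t)-\psi(\ell_{t+1})\ge\frac{\ell_t-\ell_{t+1}}{\sqrt{|\ell_t|}+\sqrt{|\ell_{t+1}|}}\ge c|g_t|.
$$

Summing proves (i).

In (ii), the numbers of steps tend to infinity because $p$ is fixed. A diagonal subsequence yields a backward orbit $(y_{-i})$ of $y$ in $V$. Descent gives $\ell(y_{-i})\le0$, and (i) gives $|y_{-i}-p|\le C\sqrt{|\ell(y_{-i})|}$. In particular, $\ell(y)<0$.

By (7) and (9), $|\ell(y_{-i})|\le(1+c)^{-i}|\ell(y)|$, where $c$ does not deteriorate as $V$ shrinks. Taking $\rho^2<1+c$ shows that $y\in W^u$. ∎

Call a point *reachable in* an invariant subspace $S$ if there are finite GD orbits in $S\cap\Omega$ that start arbitrarily close to $0$ and end arbitrarily close to that point. A *connection* from $p$ to $p'$ is a GD orbit $(\theta_t)_{t\in\mathbb Z}$ with limits $p$ at $-\infty$ and $p'$ at $+\infty$.

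**Lemma 4 (Following a chain).** *Assume $\eta\|\Phi\Sigma\|<1$, and let $S\subset S'$ be invariant linear subspaces. Suppose $p\in S\cap\Omega$ minimizes $L$ on $S$ and is reachable in $S$. If there is a nonconstant connection from $p$ to $p'$ in $S'\cap\Omega$, then $p'$ is reachable in $S'$.*

*Proof.* Work in $S'$. Choose $\kappa>0$ with $\mu-2\kappa\ge1+2\kappa$. Take $V\subset\Omega$ as in Lemma 3, of radius $\varrho$, with $\|DT-DT(p)\|\le\kappa$ on $V$. Choose a point $y^*\ne p$ of the connection whose entire past lies within $\varrho/8$ of $p$. By Lemma 3(ii), $y^*\in W^u$. Since $T$ is continuous and $\Omega$ is open, it suffices to prove that $y^*$ is reachable.

Take an orbit in $S\cap\Omega$ from $z$ near $0$ to $x=T^kz$ near $p$. The Jacobian determinant of $T^k|_{S'}$ is a polynomial. It is nonzero at $0\in S$, because $\eta\|\Phi\Sigma\|<1$. After perturbing $z$ within $S$, we may assume it is nonzero at $z$. A small disc $D_0$ through $x$, parallel to $E^u$, then consists of endpoints of orbits in $S'\cap\Omega$ that start near $z$.

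Since $\ell\ge0$ on $S$, Lemma 3(i) shows that the whole forward orbit $(x_t)$ of $x$ stays within $o(1)$ of $p$ as $x\to p$.

Consider two points on a 1-Lipschitz graph over $E^u$ inside $V$, whose $E^u$-coordinates are at distance $d$. Their images differ by at least $(\mu-2\kappa)d$ along $E^u$, and by at most $(1+2\kappa)d$ in the complement. So the image is again a 1-Lipschitz graph. If the original graph lies over a ball of radius $r$ centered at the coordinate of $x_t$, the Lipschitz inverse function theorem shows that its image covers the ball of radius $(\mu-2\kappa)r$ centered at the coordinate of $x_{t+1}$.

Iterate this from $D_0$, truncating the radius at $\varrho/4$ so that the graphs stay in $V$. After finitely many steps the radius equals $\varrho/4$. The graph then contains a point $y$ with the same $E^u$-coordinate as $y^*$.

Now let $z\to0$ and $x\to p$, and shrink $D_0$. By Lemma 3(ii), every limit point of $y$ lies on the graph $W^u$, and hence equals $y^*$. ∎

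## Appendix C. Slow Transfers Between Modes

From now on we specify a problem by $\Phi$ and a positive diagonal matrix $H$, and set $\Sigma=\Phi^{-1}H\Phi^{-\top}$.

Consider three modes $i,j,k$ and a matrix $H_0$ with $h_i=h_j\ne h_k$. Put $u(\vartheta)=\cos\vartheta\,e_i+\sin\vartheta\,e_j$.

- If $h_k<h_i$, use $m=1$ hidden unit and set $U=u$.
- If $h_k>h_i$, use $m=2$ hidden units and set $U=[e_k,u]$.

By (8), the global minima of the loss $L_0$ form the manifold

$$
\mathcal M=\big\{(A,B)=(X^{-1}F,\;UX):X\in GL_m,\ \vartheta\in\mathbb R\big\},\qquad F=U^\top\Phi.
$$

A *lift* is a curve $\Theta(\vartheta)$ in $\mathcal M$ that is orthogonal to the $GL_m$ orbits. This condition reads $B^\top\dot B=\dot AA^\top$, so lifts conserve $Q$. Set $P=XX^\top$ and $Y=\dot XX^{-1}$. Since $U^\top\dot U=0$, the condition becomes

$$
PYP+YFF^\top=\dot FF^\top. \tag{10}
$$

The left side is a positive definite linear function of $Y$. Thus (10) is a smooth differential equation for $X$, and it is invariant under reparametrization. Along a lift, define

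$$
G(\vartheta)=\frac{\dot B^\top\dot B-\dot A\dot A^\top}{\|\dot A\|_F^2+\|\dot B\|_F^2}.
$$

Let $L_\epsilon$ be the loss obtained by lowering $h_i$, or by raising $h_j$, by $\epsilon$.

**Lemma 5 (Slow transfer).** *Fix $H_0$ and $\eta_0\bar\lambda<2$. Fix a compact set of pairs $(\Phi,X(0))$ whose lifts exist on $[0,\pi/2]$ and have $L_0$-sharpness at most $\bar\lambda$. For all small $\epsilon>0$ and all $\eta\le\eta_0$, GD on $L_\epsilon$ has a connection from $p=\Theta(0)$ to a point $p'\in\mathcal M$ with $\vartheta=\pi/2$, such that:*

*(i) The iterates and the segments joining them stay within $O(\sqrt\epsilon)$ of the lift, and $p'=\Theta(\pi/2)+O(\epsilon)$.*

*(ii) The imbalance changes by*

$$
Q(p')-Q(p)=\frac{\eta\epsilon}{2}\left(\int_0^{\pi/2}G(\vartheta)\sin2\vartheta\,d\vartheta+O(\sqrt\epsilon)\right).
$$

*The constants and the threshold for $\epsilon$ do not depend on $\eta$ or on the pair. If row $j$ of $\Phi$ varies continuously over a compact parameter interval, with all else fixed, then $p'$ can be chosen to vary continuously.*

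*Proof.* Extend the lift slightly past both ends. On a small fixed neighborhood $\mathcal N$ of it, let $\pi$ be the nearest-point projection to $\mathcal M$. By Lemma 1, the Hessian $\nabla^2L_0(\pi\theta)$ has kernel $T_{\pi\theta}\mathcal M$, and its other eigenvalues lie in a compact subset of $(0,2/\eta_0)$. So $I-\eta\nabla^2L_0(\pi\theta)$ fixes tangent vectors and contracts normal vectors by $1-c\eta$, for all $\eta\le\eta_0$.

By Lemma 1, $p$ is a critical point of $L_\epsilon$ with exactly one negative eigenvalue. Since $\nabla^2L_\epsilon=\nabla^2L_0+O(\epsilon)$, this eigenvalue is $O(\epsilon)$, and its unit eigenvector $v$ has normal component $O(\epsilon)$. Take an orbit on one branch of $W^u$, and write $g_t=\nabla L_\epsilon(\theta_t)$. As $t\to-\infty$, the direction of $g_t$ tends to $\pm v$.

Steps 1–3 below hold while the orbit remains in $\mathcal N$. Step 4 shows that it never leaves.

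*Step 1: the orbit stays close to $\mathcal M$.* For $d_t=|\theta_t-\pi\theta_t|$, Taylor expansion at $\pi\theta_t$ gives

$$
d_{t+1}\le(1-c\eta)d_t+C\eta(d_t^2+\epsilon).
$$

For small $\epsilon$, the bound $d_t\le2C\epsilon/c$ therefore persists. In particular, $|g_t|=O(\epsilon)$.

*Step 2: the gradient is almost tangent to $\mathcal M$.* By Step 1,

$$
g_{t+1}=\big(I-\eta\nabla^2L_0(\pi\theta_t)\big)g_t+O(\eta\epsilon|g_t|).
$$

The tangent space turns by $O(\eta\epsilon)$ in one step. Splitting $g_t$ into tangent and normal parts at $\pi\theta_t$, we obtain

$$
|g_{t+1}^\perp|\le(1-c\eta)|g_t^\perp|+C\eta\epsilon|g_t|,\qquad|g_{t+1}^\parallel-g_t^\parallel|\le C\eta\epsilon|g_t|.
$$

For a large constant $K$ and small $\epsilon$, the conditions $g_t\ne0$ and $|g_t^\perp|\le K\epsilon|g_t^\parallel|$ hold for very negative $t$ and persist. It follows that $|g_{t+1}-g_t|=O(\epsilon|g_t|)$ and

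$$
L_\epsilon(\theta_t)-L_\epsilon(\theta_{t+1})=\eta|g_t|^2\big(1+O(\epsilon)\big). \tag{11}
$$

*Step 3: the orbit follows the lift.* Every gradient is orthogonal to the $GL_m$ orbit through its base point. Within $T\mathcal M$, the orthogonal complement of that orbit is spanned by the unit tangent field $\mathbf t$ of the lifts. Thus

$$
-g_t/|g_t|=\pm\mathbf t(\pi\theta_t)+O(\epsilon).
$$

By Step 2 the sign cannot change, and we choose the branch of $W^u$ with sign $+$.

Parametrize the polygon through the iterates by arclength from $p$. It solves $\theta'=\mathbf t(\pi\theta)+O(\epsilon)$. Grönwall's inequality gives

$$
\theta_t=\Theta(\vartheta_t)+O(\epsilon),
$$

with $\vartheta_t$ increasing from $0$ in steps of size $O(\epsilon)$. This holds until $\vartheta_t$ reaches the end of the extended lift.

*Step 4: the orbit stops at $\vartheta=\pi/2$.* By (8), $L_\epsilon(\Theta(\vartheta))=L_\epsilon(p)-\frac\epsilon2\sin^2\vartheta$. The gradient is $O(\epsilon)$ within distance $O(\epsilon)$ of $\mathcal M$, so

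$$
\xi_t:=\frac2\epsilon\big(L_\epsilon(p)-L_\epsilon(\theta_t)\big)=\sin^2\vartheta_t+O(\epsilon). \tag{12}
$$

By (11), $\xi_t$ increases. This forces $\vartheta_t\le\pi/2+O(\sqrt\epsilon)$. The orbit therefore stays in $\mathcal N$, has finite length, and converges to a critical point $p'$.

The three levels are distinct, so by Lemma 1 the range of $B$ at $p'$ is a coordinate subspace. As $p'$ is near the lift, this range is that of $U(0)$ or $U(\pi/2)$. The first is excluded because $L_\epsilon(p')<L_\epsilon(p)$. Hence $\vartheta_\infty=\pi/2+O(\epsilon)$ and $\xi_\infty=1$, which proves (i).

*Step 5: the imbalance.* By (5), (11) and Step 3,

$$
Q(\theta_{t+1})-Q(\theta_t)=\frac{\eta\epsilon}2(\xi_{t+1}-\xi_t)\big(G(\vartheta_t)+O(\epsilon)\big).
$$

The points $\xi_t$ partition $(0,1)$ with mesh $O(\epsilon)$. By (12), $\vartheta_t=\arcsin\sqrt{\xi_t}+O(\sqrt\epsilon)$. Summing over $t$ gives a Riemann sum, and (ii) follows.

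*Step 6: continuity.* The point $p$ does not depend on row $j$ of $\Phi$. Choose $\theta_0$ on the selected branch at a fixed small distance from $p$. Then $\theta_0$, and every later iterate, is continuous in the parameter.

Near $p'$, Lemma 3(i) bounds the remaining length of the orbit by $C\sqrt{L_\epsilon(\theta_t)-\min L_\epsilon}$. This constant is locally uniform in the parameter, because the normal form (8) is smooth in $\Phi$. Hence $p'$ is continuous. ∎

## Appendix D. One Cycle Increases the Imbalance

Let $\beta_*=\sqrt{\lambda_*-1}$. We choose three small constants in the order $\gamma\gg\epsilon_0\gg\epsilon$. They depend only on $\lambda_*,\delta,\eta_0$, and not on $\eta$ or $n$. Constants multiplying powers of $\gamma$ depend only on $\lambda_*$. Those multiplying powers of $\epsilon_0$ or $\epsilon$ may also depend on $\gamma$, $\delta$ and $\eta_0$.

We use five kinds of modes.

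| Mode | Level | Row of $\Phi$ |
|---|---|---|
| anchor, index $1$ | $1+\gamma$ | $e_1^\top$ |
| gate, index $2$ | $1$ | $\gamma e_1^\top+e_2^\top$ |
| seed, index $i$ | $1+\gamma-\epsilon_0$ | $(1+\gamma)e_i^\top$ |
| source, index $i$ | $1-\epsilon$ | $e_i^\top$ |
| sink, index $i$ | $1+\epsilon$ | $(1+\tau)e_i^\top$, with its own $\tau\in[-\gamma,\gamma]$ |

Both $\Phi$ and $\Sigma$ consist of one $2\times2$ block and scalar blocks. They equal $I+O(\gamma)$ in operator norm, however many modes there are.

A unit *sits on mode $i$ with weight $\beta$* if its outgoing vector is $\beta e_i$ and its incoming vector is $\Phi^\top e_i/\beta$. On the anchor, its imbalance is

$$
q(\beta)=\beta^2-\beta^{-2}.
$$

We always have $1\le\beta\le\beta_*+\gamma$. Every lift below is an $O(\gamma)$ perturbation of a constant solution of (10) with $\Phi=I$. It therefore exists on the whole interval and, after padding with zeros, stays within $O(\gamma)$ of the $\beta$-models. By Lemma 2 its sharpness is at most $\lambda_*+O(\gamma)<\bar\lambda$, so Lemma 5 applies.

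### D.1 A first imbalance

**Lemma 6.** *In the one-unit problem on the seed, anchor and gate, there is a connection from the unit sitting on the seed with weight $\sqrt{1+\gamma}$ to the unit sitting on the anchor with a weight $\beta_0\in(1,\beta_*)$. Moreover, $q(\beta_0)\ge c_0\eta$, where $c_0=\epsilon_0\gamma^2/12$.*

*Proof.* Apply Lemma 5 with gap $\epsilon_0$, and put $\kappa=1+\gamma$. The vector $\Phi^\top u$ has length $r$, where $r^2=\kappa^2\cos^2\vartheta+\sin^2\vartheta$. Its direction turns at rate $1/z$, where $z=r^2/\kappa$.

The lift keeps $Q=0$, so $X=\sqrt r$ and

$$
\|\dot B\|_F^2=\frac{\dot r^2}{4r}+r,\qquad\|\dot A\|_F^2=\frac{\dot r^2}{4r}+\frac r{z^2}.
$$

Since $\dot r$ and $z-1$ are $O(\gamma)$,

$$
G=\frac{z^2-1}{z^2+1+O(\gamma^2)}=(z-1)-\tfrac12(z-1)^2+O(\gamma^3).
$$

Under the probability measure $\sin2\vartheta\,d\vartheta$, the variable $z$ is uniform on $[1/\kappa,\kappa]$. Up to $O(\gamma^3)$, the means of $z-1$ and $(z-1)^2$ are $\gamma^2/2$ and $\gamma^2/3$. Lemma 5(ii) therefore gives

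$$
q(\beta_0)=\frac{\eta\epsilon_0}2\Big(\frac{\gamma^2}3+O(\gamma^3)+O(\sqrt{\epsilon_0})\Big),
$$

which proves the claim. ∎

### D.2 The lifts for entry and exit

Consider two units and three modes: the anchor, the gate, and a source or sink with index $3$. For a source, set $\tau=0$. Write

$$
u=\sin\omega\,e_2+\cos\omega\,e_3,\qquad s=\sin\omega,\qquad r^2=s^2+(1+\tau)^2(1-s^2).
$$

With primes denoting $d/ds$, the coefficients of (10) are

$$
FF^\top=\begin{pmatrix}1&\gamma s\\ \gamma s&r^2+\gamma^2s^2\end{pmatrix},\qquad F'F^\top=\begin{pmatrix}0&0\\ \gamma&rr'+\gamma^2s\end{pmatrix}.
$$

The *entry lift* starts at $X=\operatorname{diag}(\beta,1)$ and runs from $s=0$ to $s=1$ with $\tau=0$. The *exit lift* starts where the entry lift ends and runs back to $s=0$ with the sink's value of $\tau$.

**Lemma 7.** *For small $\gamma$, uniformly in $\beta$ and $|\tau|\le\gamma$:*

*(i) Along both lifts, $G_{11}\ge c\gamma^2$.*

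*(ii) At the end of the exit lift, $X_{21}=\dfrac{\beta^3}{3(1+\beta^2)^2}\,\gamma\tau+O(\gamma^3)$.*

*Proof.* First treat $\gamma$ and $\tau$ as independent parameters. At $\gamma=0$ the solution is $X=\operatorname{diag}(\beta,\sqrt r)$, with $Y=\operatorname{diag}(0,r'/(2r))$. Conjugation by $\operatorname{diag}(1,-1)$ changes the sign of $\gamma$ in (10). So the diagonal entries of $X$ are even in $\gamma$ and the others are odd:

$$
X=\begin{pmatrix}\beta+O(\gamma^2)&\gamma x+O(\gamma^3)\\ \gamma y+O(\gamma^3)&\sqrt r+O(\gamma^2)\end{pmatrix}.
$$

By smooth dependence on parameters, these expansions hold in $C^1$ as functions of $s$.

Put $\chi=\beta y+\sqrt r\,x$, so that $P_{12}=\gamma\chi+O(\gamma^3)$. Up to $O(\gamma^3)$, the off-diagonal entries of (10) read

$$
r(\beta^2+r)Y_{12}+\tfrac12\gamma\chi r'=0,\qquad(1+\beta^2r)Y_{21}+\tfrac12\gamma r'\Big(\chi+\frac sr\Big)=\gamma.
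$$

Since $X'=YX$, this gives

$$
x'=-\frac{\chi r'}{2\sqrt r(\beta^2+r)},\qquad y'=\frac{\beta}{1+\beta^2r}\Big(1-\frac{r'}2\Big(\chi+\frac sr\Big)\Big)+\frac{r'}{2r}\,y. \tag{13}
$$

For $\tau=0$ we have $r=1$. The solution on both lifts is then $x=0$ and $y=\beta s/(1+\beta^2)$.

Now let $|\tau|\le\gamma$. The outgoing and incoming vectors of unit 1 are

$$
Be_1=\beta e_1+\frac{\gamma\beta}{1+\beta^2}\sin\omega\;u+O(\gamma^2),\qquad A^\top e_1=\frac{e_1}\beta+O(\gamma^2),
$$

in $C^1$ as functions of $\omega$. The derivative of $\sin\omega\,u$ is a unit vector. Hence the numerator of $G_{11}$ is $\gamma^2\beta^2/(1+\beta^2)^2+O(\gamma^3)$. Its denominator is bounded, which proves (i).

On the exit lift, $r=1+\tau(1-s^2)+O(\tau^2)$ and $r'=-2\tau s+O(\tau^2)$. In (13), the unknowns appear only multiplied by $r'$. To first order in $\tau$ we may therefore use their values at $\tau=0$, obtaining

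$$
y'=\frac\beta{1+\beta^2}+\frac{\beta^3\tau}{(1+\beta^2)^2}(2s^2-1)+O(\tau^2).
$$

Integrating from $y(1)=\beta/(1+\beta^2)$ down to $s=0$ proves (ii). ∎

### D.3 Closing the cycle exactly

**Lemma 8.** *There is $c_1>0$ such that the following holds for all small $\epsilon$ and all $\eta\le\eta_0$. Suppose unit 1 sits on the anchor with weight $\beta\le\beta_*$, where $q(\beta)\ge c_0\eta$, and a second unit sits on a source with weight $1$.*

*For some $\tau\in[-\gamma,\gamma]$, an entry connection followed by an exit connection leads to the following state, up to an orthogonal change of basis of the two units. The second unit sits on the sink with weight $1+O(\gamma)$, and unit 1 sits on the anchor with a weight $\beta'$ satisfying*

$$
q(\beta)+c_1\eta\epsilon\le q(\beta')\le q(\beta)+O(\eta\epsilon).
$$

*Proof.* Apply Lemma 5 to the entry. Its endpoint has no weights on the source, so it is a starting point for the exit problem. Apply Lemma 5 again. The lift used now is $O(\epsilon)$-close in $C^1$ to the exit lift of Lemma 7, because its initial value is.

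Let $X=X(\tau)$ describe the final point. It is continuous in $\tau$ and equals $\operatorname{diag}(\beta,1)+O(\gamma)$. Write $q=q(\beta)$. By Lemmas 5(ii) and 7(i), the final imbalance satisfies

$$
Q=\operatorname{diag}(q,0)+O(\eta\epsilon),\qquad Q_{11}\ge q+c_1\eta\epsilon. \tag{14}
$$

On $\mathcal M$ we have $XQX^\top=P^2-FF^\top$, and $FF^\top$ is diagonal at the final point. Taking the off-diagonal entry gives

$$
P_{12}\operatorname{tr}P=qX_{11}X_{21}+O(\eta\epsilon)=q\big(X_{11}X_{21}+O(\epsilon/c_0)\big).
$$

By Lemmas 5(i) and 7(ii), at $\tau=\pm\gamma$ the entry $X_{21}$ has the sign of $\tau$ and magnitude at least $c\gamma^2$. For $\epsilon$ small enough, independently of $\eta$, the entry $P_{12}$ therefore has opposite signs at these two values. Choose $\tau$ with $P_{12}=0$.

Then $X=\operatorname{diag}(\beta',\zeta)Z$, where $\beta',\zeta>0$ and $Z=I+O(\gamma)$ is orthogonal. This is the state described in the lemma.

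The eigenvalues of $Q$ are the imbalances of the two units in this new basis. By (14), they are

$$
q(\beta')=qZ_{11}^2+O(\eta\epsilon)\qquad\text{and}\qquad qZ_{21}^2+O(\eta\epsilon).
$$

Since $q\ge c_0\eta$, the first is the larger. Thus $Q_{11}\le q(\beta')\le\|Q\|$, and (14) completes the proof. ∎

## Appendix E. Location of Convergence: Proof of Theorem 1

### E.1 The problem

Start from the weight $\beta_0$ of Lemma 6. Apply Lemma 8 repeatedly until the weight first reaches $\beta_*$. This takes

$$
N\le1+\frac{\beta_*^2}{c_1\eta\epsilon}
$$

cycles, determines parameters $\tau_1,\dots,\tau_N$, and ends with $\beta_N\in[\beta_*,\beta_*+\gamma]$. Choose $C$ so that $n\ge C/\eta$ implies $n\ge2N+4$.

The problem has one anchor, one gate, one seed, these $N$ sinks, and $n-N-3\ge N+1$ sources. For small $\gamma$ it satisfies $\|\Sigma-I\|,\|\Phi-I\|\le\delta$ and $\eta\|\Phi\Sigma\|<1$.

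### E.2 The chain

Let $\mathcal I$ be a union of blocks of modes, and let $\mathcal J$ be a set of units. Write $S(\mathcal I,\mathcal J)$ for the subspace in which only the weights between $\mathcal I$ and $\mathcal J$ may be nonzero. By (2), it is invariant. So is a direct sum of such subspaces with disjoint modes and disjoint units, and GD acts separately on the summands. By (8), a state that fits the $|\mathcal J|$ highest modes of $\mathcal I$, with $E=0$, minimizes $L$ on $S(\mathcal I,\mathcal J)$.

We need one more kind of connection. On a scalar block with target $\phi$ and variance $\sigma$, a unit with equal weights $z$ evolves by

$$
z\mapsto z+\eta\sigma z(\phi-z^2).
$$

For small $\gamma$ we have $2\eta\sigma\phi<1$. This map is then an increasing homeomorphism of $[0,\sqrt\phi]$ that moves interior points upward. It has a connection from $0$ to $\sqrt\phi$, which we call a *birth*.

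The origin is reachable in the subspace $\{0\}$. Apply Lemma 4 to the following connections in turn. Units that are not mentioned remain at rest.

1. Unit 1 is born on the seed, in $S(\{\text{seed}\},\{1\})$.

2. Unit 1 moves to the anchor by Lemma 6, in $S(\mathcal I,\{1\})$ with $\mathcal I=\{\text{seed, anchor, gate}\}$.

3. Unit 2 is born on the vacated seed, in $S(\mathcal I,\mathcal J)$ with $\mathcal J=\{1,2\}$.

4. For each of the $N$ cycles, take a fresh unit $h$, a fresh source $i$ and the next sink $o$, and use:
   - the birth of $h$ on $i$, in $S(\mathcal I,\mathcal J)\oplus S(\{i\},\{h\})$;
   - the entry connection, in $S(\mathcal I\cup\{i\},\mathcal J\cup\{h\})$;
   - the exit connection, in $S(\mathcal I\cup\{i,o\},\mathcal J\cup\{h\})$.

   Then add $i,o$ to $\mathcal I$ and $h$ to $\mathcal J$, and apply the orthogonal change of basis from Lemma 8. This change commutes with $T$ and preserves $\Omega$, the origin and the current subspace. It therefore preserves reachability.

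5. Use one more birth and entry, with no exit, so that the gate is fitted.

6. The remaining $n-N-3$ units are born simultaneously, one on each source, in the full space.

These subspaces increase along the chain. Each endpoint minimizes $L$ on its subspace, because in each summand the fitted modes are the highest ones.

It remains to check that the chain lies in $\Omega$. Every point of it, including the endpoints and the segments between iterates, is a direct sum of blocks. At most one block is undergoing a slow transfer or is the endpoint of an entry. The others are single units at rest or being born. Operator norms of direct sums are maxima over blocks, so the whole state is within $O(\gamma)$ of a $\beta$-model with $\beta\le\beta_*+\gamma$. Lemma 2 bounds its sharpness by $\lambda_*+O(\gamma)<\bar\lambda$.

Thus the final point $p_*$ is reachable in the full space. It fits every mode, so $L(p_*)=0$. At $p_*$ we have $\|B\|^2=\beta_*^2+O(\gamma)$ and $\|A\|^2=1+O(\gamma)$. By (3),

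$$
\lambda(p_*)=\lambda_*+O(\gamma).
$$

### E.3 Gradient descent

By Lemma 3(i) and $L\ge0$, orbits that start close enough to $p_*$ remain close to it and converge. By (7) and (9), their loss decays geometrically. Their limits have sharpness within $\delta$ of $\lambda_*$.

Since $p_*$ is reachable, every neighborhood of the origin contains a point whose orbit stays in $\Omega$ and comes this close to $p_*$. This is an open condition on the initialization. Claims (b) and (c) follow.

### E.4 Gradient flow

For two layers and $\Sigma\succ0$, GF converges to a critical point from every initialization, and to a global minimum from almost every initialization (Bah et al., 2022). The latter set is also open. Indeed, there are finitely many critical values, and membership means that the loss eventually falls below the least positive one. Intersect this set with the open set from E.3.

GF conserves $Q$, and $\|Q\|\le|\theta_0|^2$. For small $\gamma$ and $\theta_0$, (6) bounds the final sharpness by $2+\delta$.

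Finally, let $\nu=\|B\|^2$, let $x$ be any unit top eigenvector of $B^\top B$, and put $w=A^\top x$. Then $|w|^2\ge\nu-\|Q\|$, and along the flow

$$
x^\top\frac{d(B^\top B)}{dt}x=-2\big(\nu\,w^\top\Sigma w-(Bx)^\top\Phi\Sigma w\big).
$$

This is negative whenever $\nu>\|Q\|+\|\Phi\Sigma\|/\sigma_{\min}(\Sigma)$, so $\nu$ never exceeds that value. Together with $\|A\|^2\le\nu+\|Q\|$, this proves (a). ∎

## Appendix F. White Inputs: Proof of Theorem 2

After rescaling and rotating the outputs, assume $0\prec\Phi\preceq I$, $\|\Phi\|=1$ and $\eta\le1/2$. As in Ye and Du (2021), we separate the directions with $A=B^\top$ from those with $A=-B^\top$. Let

$$
\mathcal K=\{(B^\top,B):\|B\|\le1.1\}.
$$

**The set $\mathcal K$ is invariant and has stable steps.** On $\mathcal K$, GD preserves $A=B^\top$ and maps $B$ to $B(I-\eta B^\top B)+\eta\Phi B$. The norm of the image is at most

$$
\max_{0\le z\le1.1}(z-\eta z^3)+1.1\eta.
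$$

This expression is convex in $\eta$. It equals $1.1$ at $\eta=0$ and $(2/3)^{3/2}+0.55<1.1$ at $\eta=1/2$. So $\mathcal K$ is invariant.

By (3), the sharpness on $\mathcal K$ is at most $3\cdot1.21$. Since $\mathcal K$ is convex, it lies in $\Omega$ for $\bar\lambda=3.9$.

Any orbit confined to a compact subset of $\Omega$ converges. Indeed, (7) makes its accumulation points critical, and Lemma 3(i) then gives it finite length.

**Unstable manifolds stay in $\mathcal K$.** At a critical point $p\in\mathcal K$, Lemma 1 gives $BB^\top=\Pi\Phi$. Here $\Pi$ commutes with $H=\Phi^2$, and hence with $\Phi$. So $\|B\|\le1$ and $R\preceq0$.

The Hessian commutes with the symmetry $(A,B)\mapsto(B^\top,A^\top)$. On a direction $(-D^\top,D)$, its quadratic form is

$$
\|DB^\top-BD^\top\|_F^2-2\langle R,DD^\top\rangle\ge0.
$$

Thus $E^u$ lies in the invariant subspace $\{A=B^\top\}$. The unstable manifold of the restriction to this subspace is a graph over the same $E^u$, so it coincides with $W^u$. Near $p$, therefore, $W^u\subset\mathcal K$.

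**Nearby orbits stay near $\mathcal K$.** Call $x\in\mathcal K$ *good* if, for every $\delta'>0$, all orbits from some neighborhood of $x$ stay within $\delta'$ of $\mathcal K$. By continuity, a point of $\mathcal K$ whose orbit converges to a good point is good.

We prove that all critical points in $\mathcal K$ are good, by induction on the finitely many critical values. Let $p\in\mathcal K$ be critical, and suppose that those of lower loss are good. Then every point of $\mathcal K$ with loss below $L(p)$ is good.

Suppose $p$ is not good. Then there are $\delta'>0$ and orbits, with starting points tending to $p$, that move farther than $\delta'$ from $\mathcal K$. These orbits first leave a fixed small ball about $p$. By Lemma 3(ii), their first points outside it accumulate at some $y\in W^u\subset\mathcal K$ with $L(y)<L(p)$. This point $y$ is good, which is a contradiction.

In particular, the origin is good. GD therefore converges from every small enough initialization, and the limits approach $\mathcal K$ as the initialization tends to $0$. Every global minimum in $\mathcal K$ has $Q=0$, and so has sharpness at most $2\|\Phi\|$ by (6). Compactness of $\mathcal K$ and continuity of $\lambda$ complete the proof. ∎
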